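# Limits of the extended Euler-Lagrange conditions for delay-differential inclusions in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The extended Euler-Lagrange conditions of Mordukhovich, Wang and Wang place the derivative of the adjoint arc in the norm-closed convex hull of a set of limiting subgradients. They are stated for Asplund spaces with Asplund duals, and the closure is asserted to be removable in reflexive spaces. We prove the following. (a) On weak\* compact, weak\* connected, norm separable sets of subgradients, the closed convex hull cannot be reduced by a single point. (b) The closure cannot be removed in any infinite-dimensional Asplund space, even for autonomous problems and even if countable convex combinations are allowed. The assertion about reflexive spaces is therefore false. (c) The assumption on the dual cannot be dropped: in an Asplund space of density continuum, an optimal solution of a Lipschitzian problem may have no adjoint arc at all. Our examples have constant convex velocity and initial sets, a free right endpoint, and an integrand that is a state term plus a convex velocity term. For this class we also show that the validity of the conditions in all Asplund spaces of density $\aleph_1$ is independent of ZFC.

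**Keywords:** optimal control, delay-differential inclusions, extended Euler-Lagrange conditions, limiting subgradients, reflexive and Asplund spaces, counterexamples.

## 1. Introduction, problem formulation, and main results

Our aim is to find out how far the necessary optimality conditions for delay-differential inclusions in infinite dimensions can be sharpened, and in which spaces they survive. The setting is the *generalized Bolza problem* $(P)$ of Mordukhovich, Wang and Wang (2008). Given a Banach space $X\neq\{0\}$ and a delay $\Delta>0$, one minimizes

$$J[x]:=\varphi(x(a),x(b))+\int_a^b f(x(t),x(t-\Delta),\dot x(t),t)\,dt \tag{1.1}$$

subject to

$$\begin{aligned}&\dot x(t)\in F(x(t),x(t-\Delta),t)\quad\text{a.e. on }[a,b],\\ &x(t)\in C(t)\quad\text{a.e. on }[a-\Delta,a),\qquad (x(a),x(b))\in\Omega_a\times\Omega_b .\end{aligned}\tag{1.2}$$

Feasible arcs are Bochner integrable on $[a-\Delta,a]$ and are indefinite Bochner integrals on $[a,b]$.

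Fix a feasible arc $\bar x$ and put $\bar z(t):=(\bar x(t),\bar x(t-\Delta))$. For $\lambda\ge0$ and absolutely continuous arcs $p\colon[a,b]\to X^*$ and $q\colon[a-\Delta,b]\to X^*$, let $S(t)$ be the set of all $(u,w)\in X^*\times X^*$ such that

$$(u,w,p(t)+q(t))\in\lambda\partial_+f(\bar z(t),\dot{\bar x}(t),t)+N_+\big((\bar z(t),\dot{\bar x}(t));\operatorname{gph}F(\cdot,\cdot,t)\big).$$

The generalized differential constructions are recalled in Section 2. We call $(\lambda,p,q)$ a *multiplier* for $\bar x$ if it satisfies the *extended Euler-Lagrange inclusion*

$$(\dot p(t),\dot q(t-\Delta))\in\operatorname{clco}S(t)\quad\text{a.e. on }[a,b],\tag{1.3}$$

together with the *tail*, *transversality*, and *nontriviality* conditions

$$\langle\dot q(t),\bar x(t)\rangle=\min_{c\in C(t)}\langle\dot q(t),c\rangle\ \text{ a.e. on }[a-\Delta,a),\qquad q=0\ \text{ on }[b-\Delta,b],\tag{1.4}$$

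$$(p(a)+q(a),-p(b))\in\lambda\partial\varphi(\bar x(a),\bar x(b))+N(\bar x(a);\Omega_a)\times N(\bar x(b);\Omega_b),\tag{1.5}$$

$$\lambda+\|p(b)\|>0.\tag{1.6}$$

Theorem 4 of the cited paper imposes compactness, continuity, and convexity hypotheses on the data. It also requires that $\Omega_b$ be sequentially normally compact and that $(P)$ be stable with respect to relaxation. It then makes two assertions, which its Theorem 5 repeats for functional endpoint constraints.

**(A1)** If $X$ and $X^*$ are Asplund, then every optimal solution has a multiplier.

**(A2)** If $X$ is reflexive, then some multiplier satisfies (1.3) with "co" in place of "clco".

All our examples belong to one elementary class. We call $(P)$ *separated* if

- $\Delta=1$, $a=0$, $b\ge1$, $\varphi=0$, $\Omega_a=\{0\}$, and $\Omega_b=X$;
- $F\equiv Q$ and $C(t)\equiv C$, where $Q$ and $C$ are nonempty, compact, and convex;
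- $f(x,y,v,t)=g(x,y,t)+h(v,t)$, where $g$ and $h$ are Lipschitz continuous in all variables on bounded sets and $h(\cdot,t)$ is convex;
- either $C$ is a singleton, or $g(\cdot,\cdot,t)$ is convex for $t\in[0,1]$.

A separated problem coincides with its relaxation, its target set $X$ is sequentially normally compact, and it satisfies (H1)–(H3), (H4'), (H4"), (H5'), and (H6) of the cited paper. Thus only the assumptions on the space $X$ are at issue.

We obtain four results.

(a) *The hull in (1.3) is optimal on connected sets.* Let $X$ be Asplund, and let $K\subset X^*\times X^*$ be weak\* compact, weak\* connected, and norm separable. Every strongly measurable function from $(1,2]$ into $\operatorname{clco}K$ is the adjoint derivative, on that interval, of the only normalized multiplier in a separated problem with $S(t)=K$ there (Theorem 1).

(b) *Assertion (A2) is false in every infinite-dimensional reflexive space.* The closure is needed in every infinite-dimensional Asplund space, even for autonomous problems (Theorem 2).

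(c) *The assumption on $X^*$ in (A1) cannot be dropped.* Multipliers may fail to exist in an Asplund space of density continuum (Theorem 3).

(d) *Separated counterexamples to existence need a large space.* Separated problems have multipliers in every Asplund space whose density is below the pseudo-intersection number $\mathfrak p$ (Theorem 4). For these problems, existence in all Asplund spaces of density $\aleph_1$ is independent of ZFC.

Partially convexified Euler-Lagrange inclusions were developed in finite dimensions by Mordukhovich (1995) and Ioffe (1997), among others. Their history, examples on the role of convexification, and nondelayed infinite-dimensional versions can be found in Mordukhovich (2006b, Chapter 6). For later work on finite-dimensional delay systems, see Boccia and Vinter (2016).

The closest studies of closure operations and of the geometry of $X$ concern subdifferentiation under the integral sign. Mordukhovich and Sagara (2018) remove the closure from a Leibniz rule on saturated measure spaces. They also treat nonseparable Asplund spaces by means of the Gelfand integral, using a cardinal bound on the density. Correa, Hantoute and Pérez-Aros (2018) work mainly in separable Asplund spaces, while Garrido, Pérez-Aros and Vilches (2022) study nonseparable spaces with applications to the calculus of variations. It is classical that convex hulls and set-valued integrals need not be closed in infinite dimensions. This alone does not decide (A2), since a counterexample must exclude every adjoint arc of an actual minimizer. We know of no earlier results of types (a)–(d).

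Section 2 describes the multipliers of separated problems, and Section 3 constructs the integrands used in all the examples. Results (a)–(d) are proved in Sections 4–7, in that order.

Throughout, $Z:=X\times X$ carries the maximum norm, $z(t):=(x(t),x(t-1))$ for a feasible arc $x$, and $\mathbb B$, $\mathbb B^*$ are closed unit balls. The symbol "clco" denotes the *norm*-closed convex hull. "Lim sup" denotes the set of weak\* limits of *sequences*. Measurability of vector functions means strong measurability.

## 2. Generalized differentiation and multipliers in separated problems

In this section we reduce (1.3)–(1.6) to conditions on a single measurable function. For a locally Lipschitzian function $g(z,t)$, the *Fréchet subdifferential* in $z$ is

$$\widehat\partial g(z,t):=\Big\{z^*\ \Big|\ \liminf_{z'\to z}\frac{g(z',t)-g(z,t)-\langle z^*,z'-z\rangle}{\|z'-z\|}\ge0\Big\}.$$

The *basic* and *extended* subdifferentials are

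$$\partial g(z,t):=\operatorname*{Lim\,sup}_{z'\to z}\widehat\partial g(z',t),\qquad \partial_+g(z,t):=\operatorname*{Lim\,sup}_{(z',t')\to(z,t)}\widehat\partial g(z',t').$$

They agree if $g$ does not depend on $t$. We need the normal cones $N$ and $N_+$ only for fixed convex sets, where both equal the normal cone of convex analysis.

The following facts hold for locally Lipschitzian functions on Asplund spaces; see Corollary 2.29 and Theorem 3.57 in Mordukhovich (2006a).

**(F1)** The Fréchet subdifferential is nonempty on a dense set.

**(F2)** Clarke's generalized gradient is the weak\* closed convex hull of the basic subdifferential.

The dual of an Asplund space has the Radon-Nikodým property, so absolutely continuous arcs in it are Bochner integrals of their derivatives.

For a bounded measurable function $\xi=(u,w)\colon[0,b]\to Z^*$, define

$$p_\xi(t):=-\int_t^b u(\tau)\,d\tau,\qquad q_\xi(t):=-\int_{\min\{t+1,b\}}^b w(\tau)\,d\tau,\qquad \psi_\xi:=p_\xi+q_\xi .$$

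Here $q_\xi$ is defined on $[-1,b]$, and $\xi(t)=(\dot p_\xi(t),\dot q_\xi(t-1))$ a.e. Since $\psi_\xi(b)=0$ and $x(0)=0$, integration by parts gives

$$\int_0^b\big[\langle\xi,z\rangle+\langle\psi_\xi,\dot x\rangle\big]dt=\int_{-1}^0\langle\dot q_\xi,x\rangle\,dt\tag{2.1}$$

for every feasible arc of a separated problem.

**Lemma 1 (description of multipliers).** *Let $\bar x$ be feasible for a separated problem in an Asplund space. Up to positive factors, its multipliers are exactly the triples $(1,p_\xi,q_\xi)$, where $\xi$ is bounded and measurable and the following hold almost everywhere:*

$$\xi(t)\in\operatorname{clco}\partial_+g(\bar z(t),t),\quad t\in[0,b];\tag{2.2}$$

$$\dot{\bar x}(t)\ \text{ minimizes }\ h(\cdot,t)-\langle\psi_\xi(t),\cdot\rangle\ \text{ over }Q,\quad t\in[0,b];\tag{2.3}$$

$$\bar x(t)\ \text{ minimizes }\ \langle\dot q_\xi(t),\cdot\rangle\ \text{ over }C,\quad t\in[-1,0).\tag{2.4}$$

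*For each such triple, $S(t)=\partial_+g(\bar z(t),t)$ a.e.*

In this situation we say that $\xi$ *generates a multiplier*.

*Proof.* Condition (1.5) reduces to $p(b)=0$. Hence (1.6) means $\lambda>0$, and we normalize $\lambda=1$.

We claim that $\partial_+f(z,v,t)=\partial_+g(z,t)\times\partial h(v,t)$. The analogous formula for Fréchet subdifferentials is immediate, and it gives "$\subset$" in the limit. For the converse, take $v^*\in\partial h(v,t)$ and any sequence $t_k\to t$. Then $v^*$ is an $\varepsilon_k$-subgradient at $v$ of the restriction of $h(\cdot,t_k)$ to $v+\mathbb B$, where $\varepsilon_k\to0$. The Brøndsted-Rockafellar theorem provides, for large $k$, elements $v_k^*\in\partial h(v_k,t_k)$ with $v_k\to v$ and $v_k^*\to v^*$. This proves the claim.

The normal cone to $\operatorname{gph}F=Z\times Q$ is $\{0\}\times N(v;Q)$. By the convex sum rule, $S(t)=\partial_+g(\bar z(t),t)$ if $\dot{\bar x}(t)$ minimizes $h(\cdot,t)-\langle p(t)+q(t),\cdot\rangle$ over $Q$, and $S(t)=\emptyset$ otherwise. It remains to put $\xi(t):=(\dot p(t),\dot q(t-1))$ and use (1.4). ■

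The usual device of treating time as a state will make our counterexamples autonomous.

**Lemma 2 (elimination of time).** *Suppose that a separated problem in an Asplund space $X_0$ has $b=2$, $C=\{0\}$, a function $h$ independent of $t$, and the optimal solution $0$. Let $X=\mathbb Re\oplus X_0$, and let $R$ be the restriction of functionals from $X\times X$ to $X_0\times X_0$. Then there is an autonomous separated problem in $X$, with state term $\widetilde g$ and optimal solution $\bar x(t)=\max\{t,0\}e$, such that*

$$R\,\partial\widetilde g(\bar z(t))\subset\partial_+g(0,t),\qquad t\in[0,2].\tag{2.5}$$

*If $\xi$ generates a multiplier for $\bar x$, then $R\xi$ generates one for the solution $0$ of the given problem.*

*Proof.* Let $\pi(\alpha)$ be the point of $[0,2]$ nearest to $\alpha$. Take the velocity set $e+Q$, the initial set $\{0\}$, and

$$\widetilde g(\alpha e+x,\beta e+y):=g(x,y,\pi(\alpha)),\qquad \widetilde h(\alpha e+v):=h(v)\qquad(x,y,v\in X_0).$$

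The new feasible arcs are $\bar x+x$, where $x$ is feasible for the given problem, and the costs agree. Hence $\bar x$ is optimal. The map $R$ sends Fréchet subgradients of $\widetilde g$ at $(\alpha e+x,\beta e+y)$ into $\widehat\partial g(x,y,\pi(\alpha))$, which yields (2.5). Since $R$ is linear and continuous, (2.2)–(2.4) pass from $\xi$ to $R\xi$. ■

## 3. Lipschitzian integrands with prescribed subgradients

Our integrands are almost linear at each distance from the origin, with a slope that changes slowly with the logarithm of that distance. Slow logarithmic variation is an old device in Lipschitz analysis; compare the spiral maps of John (1961). For other constructions of functions with prescribed limiting gradients in $\mathbb R^n$, see Daniilidis, Deville and Tapia-García (2024).

Suppose first that a bounded map $\alpha\colon(0,r]\to Z^*$ satisfies

$$\|\alpha(\rho)-\alpha(\rho')\|\le\kappa\,|\log(\rho/\rho')|.\tag{3.1}$$

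Put $A(z):=\langle\alpha(\|z\|),z\rangle$ and $A(0):=0$. For $z,z'\in r\mathbb B$ with $z\ne0$ we have

$$|A(z')-A(z)-\langle\alpha(\|z\|),z'-z\rangle|\le\kappa\max\Big\{1,\frac{\|z'\|}{\|z\|}\Big\}\|z'-z\|.\tag{3.2}$$

Indeed, the left-hand side vanishes if $z'=0$. Otherwise it equals $|\langle\alpha(\|z'\|)-\alpha(\|z\|),z'\rangle|$, and we use $|\log(\rho/\rho')|\le|\rho-\rho'|/\min\{\rho,\rho'\}$. Labeling two points so that $\|z'\|\le\|z\|$, we conclude that

$$A\ \text{ is Lipschitzian on } r\mathbb B \text{ with constant }\ \kappa+\sup\|\alpha\|.\tag{3.3}$$

Now let $\Gamma\colon[0,2]\times[1,\infty)\to Z^*$ be bounded, and Lipschitzian with constant $L_k\ge1$ on $[0,2]\times[k,k+1]$ for each $k\in\mathbb N$. Define

$$r_1:=1,\qquad r_{k+1}:=\min\{r_k\exp(-kL_k),\,1/L_{k+1}\}.$$

Let $s(r_k):=k$, let $s$ be affine in $\log r$ on each interval $[r_{k+1},r_k]$, and let $s(r):=1$ for $r\ge1$. For every $t$, the map

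$$\alpha_t(r):=\Gamma(t,s(r))$$

satisfies (3.1) with $\kappa=1/k$ on $(0,r_k]$, and with $\kappa=1$ on $(0,\infty)$. The *integrand associated with $\Gamma$* is

$$g(z,t):=\langle\alpha_t(\|z\|),z\rangle\quad(z\ne0),\qquad g(0,t):=0.\tag{3.4}$$

**Lemma 3 (subgradients of the associated integrand).** *Let $X$ be Asplund. The function (3.4) is Lipschitzian on bounded subsets of $Z\times[0,2]$, and*

$$\partial g(0,t)=\operatorname*{Lim\,sup}_{\sigma\to\infty}\Gamma(t,\sigma),\qquad \partial_+g(0,t)=\operatorname*{Lim\,sup}_{\tau\to t,\ \sigma\to\infty}\Gamma(\tau,\sigma).\tag{3.5}$$

*Proof.* Lipschitz continuity in $z$, uniformly in $t$, follows from (3.3). The function $g(z,\cdot)$ has Lipschitz constant $L_kr_k\le1$ if $r_{k+1}\le\|z\|\le r_k$ with $k\ge2$. It has Lipschitz constant $L_1\|z\|$ if $\|z\|\ge r_2$.

Let $\|z\|<r_k$ and $z^*\in\widehat\partial g(z,\tau)$. If $z\neq0$, then (3.2) gives

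$$\|z^*-\alpha_\tau(\|z\|)\|\le1/k.\tag{3.6}$$

If $z=0$, then $\langle\alpha_\tau(r)-z^*,e\rangle\ge-1/k$ for all small $r$ and all unit vectors $e$, so $\|z^*-\alpha_\tau(r)\|\le1/k$. In both cases $z^*$ lies within $1/k$ of $\Gamma(\tau,\sigma)$ for some $\sigma\ge k$. This proves both inclusions "$\subset$" in (3.5).

Conversely, given $\tau$ and $\sigma\ge k+1$, choose $z$ with $s(\|z\|)=\sigma$. By (F1) there are points $z'$ arbitrarily close to $z$ with $\widehat\partial g(z',\tau)\ne\emptyset$. If $z'$ is close enough, then $0<\|z'\|<r_k$, and by (3.6) these subgradients lie within $2/k$ of $\Gamma(\tau,\sigma)$. This proves the opposite inclusions. ■

## 4. Realization of adjoint arcs

The next theorem is a converse to the Euler-Lagrange inclusion: the set of subgradients and the adjoint derivative can be prescribed together. Its assumptions on $K$ hold for every norm compact connected set. If $X$ is separable, they hold for every weak\* compact and weak\* connected set.

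**Theorem 1 (realization of prescribed adjoint arcs).** *Let $X$ be Asplund, and let $K\subset Z^*$ be weak\* compact, weak\* connected, and norm separable. Fix $\zeta_0=(u_0,w_0)\in K$ and a compact convex set $C\ni0$ on which $w_0$ is nonnegative. Let $\xi\colon[0,2]\to\operatorname{clco}K$ be measurable, with $\xi=\zeta_0$ on $[0,1]$. Then there is a separated problem with $b=2$, initial set $C$, and velocity term of the form*

$$h(v,t)=\langle\psi_\xi(t),v\rangle+\phi(\|v\|)\tag{4.1}$$

*that has the following properties:*

(i) *$g(z,t)=\langle\zeta_0,z\rangle$ for $t\in[0,1]$, and $\partial g(0,t)=\partial_+g(0,t)=K$ for $t\in(1,2]$;*

(ii) *$\bar x\equiv0$ is an optimal solution;*

(iii) *up to a positive factor, $(1,p_\xi,q_\xi)$ is the one and only multiplier for $\bar x$.*

*Proof.* Let $M$ bound the norms of the elements of $K$. Choose a closed separable subspace $E\subset X^*$ with $K\subset E\times E$, and a sequence $x_j\in\mathbb B$ that separates the points of $E$. The formula

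$$|(u,w)|:=\sum_j2^{-j}\big(|\langle u,x_j\rangle|+|\langle w,x_j\rangle|\big)$$

defines a norm on $E\times E$ that induces the weak\* topology on $K$.

*Step 1: oscillating paths.* Let $K_k$ be the union of all segments $[\zeta,\zeta']$ with $\zeta,\zeta'\in K$ and $|\zeta-\zeta'|<1/k$. These sets decrease with $k$. Since $K$ is connected, any two of its points are joined by a polygonal path in $K_k$. Moreover,

$$\operatorname*{Lim\,sup}_{k\to\infty}K_k=K,\tag{4.2}$$

because the two endpoints of such segments converge weak\*, along a subsequence, to the same point of $K$.

We claim that there are norm Lipschitzian paths $\gamma_k\colon[0,1]\to K_k$ such that $\gamma_k(0)=\zeta_0$, the set $\gamma_k([0,1/k])$ contains a $1/k$-net of $(K,|\cdot|)$, and

$$\Big\|\int_0^\theta[\gamma_k(\tau)-\xi(1+\tau)]\,d\tau\Big\|\le\frac1k,\qquad\theta\in[0,1].\tag{4.3}$$

This is the standard chattering construction; see Warga (1972). First approximate $\xi(1+\cdot)$ in $L^1$ by its averages over short intervals, and approximate these by points of $\operatorname{co}K$. Next subdivide the intervals finely, and split each piece in proportion to the weights of the corresponding convex combination. This gives a $K$-valued step function whose primitive is uniformly within $1/(2k)$ of that of $\xi(1+\cdot)$.

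Finally, replace its jumps by polygonal paths in $K_k$. At the start, insert a polygonal path in $K_k$ that leaves from $\zeta_0$, visits a finite $1/k$-net, and ends at the first value of the step function. All values have norm at most $M$, so (4.3) holds if these modifications occupy a sufficiently small amount of time.

*Step 2: passing from one path to the next.* Define $\eta_k\colon[-1,1]\to K_k$ by $\eta_k(\theta):=\gamma_k(-\theta)$ for $\theta\le0$ and $\eta_k(\theta):=\gamma_{k+1}(\theta)$ for $\theta\ge0$. For $\theta,\mu\in[0,1]$, put

$$\chi_k(\theta,\mu):=\max\big\{-1,\min\{1,(k+2)\mu-1-k\theta\}\big\},$$

$$\Gamma(1+\theta,k+\mu):=\eta_k\big(\theta\chi_k(\theta,\mu)\big).$$

Put $\Gamma(t,\sigma):=\zeta_0$ for $t\le1$. These definitions are consistent, since $\chi_k(\theta,0)=-1$, $\chi_k(\theta,1)=1$, and $\eta_k(0)=\zeta_0$. The map $\Gamma$ is bounded, and it is Lipschitzian on each strip $[0,2]\times[k,k+1]$. Let $g$ be its associated integrand.

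For $\sigma\ge k$ the values $\Gamma(t,\sigma)$ lie in $K_k$. If $\theta\ge1/k$, then $\Gamma(1+\theta,[k,k+1])=\eta_k([-\theta,\theta])$ contains a $1/k$-net of $K$. Hence (i) follows from (4.2) and Lemma 3.

For fixed $\mu$, the function $\Gamma(1+\cdot,k+\mu)$ equals $\gamma_{k+1}$ on an initial interval and $\gamma_k$ on a final interval, either of which may be empty. The remaining interval has length at most $2/k$. Thus (4.3) gives

$$\Big\|\int_1^t[\Gamma(\tau,\sigma)-\xi(\tau)]\,d\tau\Big\|\le\frac{3+4M}{k},\qquad t\in[1,2],\ \sigma\ge k.\tag{4.4}$$

*Step 3: an estimate along arbitrary arcs.* For $t\in[1,2]$, let

$$W(z,t):=\int_1^t[g(z,\tau)-\langle\xi(\tau),z\rangle]\,d\tau .$$

For $z\ne0$ this equals $\langle\beta_t(\|z\|),z\rangle$, where $\beta_t(r):=\int_1^t[\alpha_\tau(r)-\xi(\tau)]\,d\tau$. The maps $\beta_t$ satisfy (3.1) with the same constants as the maps $\alpha_\tau$.

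Let $\varepsilon(\ell)$ be twice the supremum, over $t\in[1,2]$, of the Lipschitz constants of $W(\cdot,t)$ on $\ell\mathbb B$. The function $\varepsilon$ is nondecreasing, and by (3.3) it is bounded. By (3.3) and (4.4), $\varepsilon(r_k)\le8(1+M)/k$. Therefore $\varepsilon(\ell)\to0$ as $\ell\downarrow0$.

Let $z\colon[1,2]\to\ell\mathbb B$ be continuous with total variation at most $\ell$. For a partition $1=t_0<\dots<t_n=2$, write $z_j:=z(t_j)$. Since $W(\cdot,1)=0$,

$$\sum_{j=1}^n\big[W(z_j,t_j)-W(z_j,t_{j-1})\big]=W(z_n,2)-\sum_{j=1}^n\big[W(z_j,t_{j-1})-W(z_{j-1},t_{j-1})\big].$$

As $W(0,2)=0$, each of the two terms on the right is at most $\ell\varepsilon(\ell)/2$ in absolute value. Refining the partition, we obtain

$$\Big|\int_1^2[g(z(t),t)-\langle\xi(t),z(t)\rangle]\,dt\Big|\le\ell\varepsilon(\ell).\tag{4.5}$$

*Step 4: optimality.* Complete the data by (4.1) and

$$Q:=\operatorname{clco}\{\pm x_j/j\mid j\in\mathbb N\},\qquad \phi(r):=2\int_0^r\varepsilon(4\rho)\,d\rho .$$

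The set $Q$ is compact, convex, and symmetric. The function $\phi$ is convex, nondecreasing, and Lipschitzian. It satisfies $\phi(r)=o(r)$ as $r\downarrow0$, and

$$2\phi(\ell/2)\ge4\int_{\ell/4}^{\ell/2}\varepsilon(4\rho)\,d\rho\ge\ell\varepsilon(\ell).$$

We have thus defined a separated problem.

Let $x$ be feasible, and put $\ell:=\int_0^2\|\dot x\|\,dt$. On $[1,2]$, the curve $z(t)=(x(t),x(t-1))$ stays in $\ell\mathbb B$ and has variation at most $\ell$. Using (2.1), (4.5), and Jensen's inequality, we get

$$\begin{aligned}J[x]&=\int_{-1}^0\langle w_0,x\rangle\,dt+\int_1^2[g(z,t)-\langle\xi,z\rangle]\,dt+\int_0^2\phi(\|\dot x\|)\,dt\\ &\ge-\ell\varepsilon(\ell)+2\phi(\ell/2)\ \ge\ 0=J[0].\end{aligned}$$

This proves (ii).

*Step 5: uniqueness.* The function $\xi$ satisfies (2.2)–(2.4), so it generates a multiplier. Suppose that $\xi'$ also generates one, and write $\xi'-\xi=(u,w)$. By (2.2) and (i), this difference vanishes a.e. on $[0,1]$ and takes values in $E\times E$.

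By (2.3), the point $v=0$ minimizes $\phi(\|v\|)-\langle\psi_{\xi'-\xi}(t),v\rangle$ over $Q$ for a.e. $t$. Since $\phi(r)=o(r)$, the functional $\psi_{\xi'-\xi}(t)$ annihilates every $x_j$. It belongs to $E$, and so $\psi_{\xi'-\xi}\equiv0$. The derivative of this function is $w(t+1)$ a.e. on $(0,1)$ and $u(t)$ a.e. on $(1,2)$. Hence $\xi'=\xi$ a.e., which proves (iii). ■

**Corollary 1 (minimality of the closed convex hull).** *Let $X$ be Asplund, and let $H$ assign to each set $S\subset Z^*$ a subset $H(S)$ of $\operatorname{clco}S$. Suppose that every optimal solution of every separated problem has a multiplier with $\lambda=1$ and $(\dot p(t),\dot q(t-1))\in H(S(t))$ a.e. Then $H(K)=\operatorname{clco}K$ for every set $K$ as in Theorem 1.*

*Proof.* Apply Theorem 1 with $C=\{0\}$ and with $\xi$ equal on $(1,2]$ to an arbitrary point of $\operatorname{clco}K$. ■

For example, let $X=\mathbb R^n$, and let $K$ be the union of the segments joining $0$ to the $2n$ coordinate vectors. The point whose coordinates all equal $1/(2n)$ is not a convex combination of fewer than $2n$ points of $K$. So (1.3) may require $2n$ subgradients, while Carathéodory's theorem shows that $2n+1$ suffice.

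## 5. Necessity of the closure operation

We now turn to (A2). In a finite-dimensional separated problem the sets $S(t)$ are compact, so the closure in (1.3) is redundant. The next theorem shows that this happens in no other Asplund space.

**Theorem 2 (failure of the closure-free inclusion).** *In every infinite-dimensional Asplund space $X$ there is an autonomous separated problem with an optimal solution $\bar x$ that has the following property. For every multiplier for $\bar x$ and almost every $t\in(1,2)$, the pair $(\dot p(t),\dot q(t-1))$ is not a finite or countable convex combination of points of $S(t)$. In particular, (A2) fails in every infinite-dimensional reflexive space.*

*Proof.* Write $X=\mathbb Re\oplus X_0$, where $X_0$ is a closed hyperplane. Choose a biorthogonal sequence $(y_j,y_j^*)$ in $X_0\times X_0^*$ with $\|y_j^*\|=1$. Consider the infinite-dimensional version of Carathéodory's trigonometric moment curve,

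$$\omega(\theta):=\sum_{j\ge1}2^{-j}\big(\cos(j\theta)\,y^*_{2j-1}+\sin(j\theta)\,y^*_{2j}\big),\qquad\theta\in[0,2\pi].$$

The set $K:=\{0\}\times\omega([0,2\pi])$ is norm compact and connected. Since $\omega$ has mean zero, $0\in\operatorname{clco}K$.

However, $0$ is not a countable convex combination of points of $K$. Suppose that $\sum_n\mu_n\omega(\theta_n)=0$ with $\mu_n\ge0$ and $\sum_n\mu_n=1$. Evaluating at the vectors $y_j$, we see that the atomic probability measure with masses $\mu_n$ at $\theta_n$ has vanishing Fourier coefficients of all nonzero orders. It must then be normalized Lebesgue measure on the circle, which is impossible.

Apply Theorem 1 in $X_0$ with $C=\{0\}$, any $\zeta_0\in K$, and $\xi=0$ on $(1,2]$. The first component of $\zeta_0$ is zero, so $\psi_\xi\equiv0$. Thus (4.1) does not depend on $t$, and Lemma 2 gives an autonomous problem in $X$.

If $\xi'$ generates a multiplier for this problem, then Lemma 2 and Theorem 1(iii) give $R\xi'(t)=0$ a.e. on $(1,2)$. By Lemma 1 and (2.5), $RS(t)\subset K$ a.e. on this interval. A representation of $\xi'(t)$ as a countable convex combination of points of $S(t)$ would therefore give such a representation of $0$ by points of $K$. ■

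The argument offered for (A2) in Mordukhovich, Wang and Wang (2008) treats bounded convex subsets of a reflexive space as weakly compact. That is true only for closed sets, and the set $\operatorname{co}K$ above is not closed.

## 6. Optimal solutions without adjoint arcs

This section shows that (A1) does not extend to all Asplund spaces. The obstruction is measurability: the subgradients at different times stay a fixed distance apart. We use a space generated by an almost disjoint family, a construction going back to Mrówka (1954) and Johnson and Lindenstrauss (1974). Borwein and Fitzpatrick (1995) showed earlier that sequential and topological limits of subgradients can differ in nonseparable spaces. We write $\mathfrak c$ for the cardinality of the continuum.

**Theorem 3 (nonexistence of multipliers in an Asplund space).** *There are an Asplund space $Y$ of density $\mathfrak c$ and a separated problem in $Y$ with an optimal solution $\bar x$ that has no multiplier. Moreover, no triple $(\lambda,p,q)$ with absolutely continuous $p$ and $q$ satisfies (1.4)–(1.6) together with the fully convexified inclusion*

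$$(\dot p(t),\dot q(t-1),p(t)+q(t))\in\lambda\partial^\circ f(\bar z(t),\dot{\bar x}(t),t)+N\big((\bar z(t),\dot{\bar x}(t));\operatorname{gph}F\big)\quad\text{a.e.},\tag{6.1}$$

*where $\partial^\circ$ is Clarke's generalized gradient at fixed $t$. In $\mathbb R\times Y$ there is an autonomous separated problem with an optimal solution that has no multiplier.*

*Proof. Step 1: the space.* Let

$$D:=\{(k,j)\mid k\in\mathbb N,\ j=0,\dots,2^{k+1}\}.$$

The node $d=(k,j)$ has *level* $k$ and *time* $\tau(d):=j2^{-k}\in[0,2]$. Call an infinite set $A\subset D$ *convergent* if the times of its nodes, enumerated without repeating a node, have a limit $\tau_A$. For $t\in[0,2]$, the set

$$A_t:=\{(k,j)\in D\mid |j2^{-k}-t|<2^{-k}\}$$

is convergent with limit $t$. Any two of these sets have finite intersection. By Zorn's lemma they belong to a maximal family $\mathcal A$ of convergent sets with pairwise finite intersections. Every infinite subset of $D$ has a convergent subset. By maximality,

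$$\text{every infinite subset of } D \text{ meets some } A\in\mathcal A \text{ in an infinite set}.\tag{6.2}$$

Let $Y$ be the closed linear span in $\ell_\infty(D)$ of $c_0(D)$ and the indicator functions $1_A$, $A\in\mathcal A$. Its density is $\mathfrak c$. The formulas

$$\langle\delta_d,y\rangle:=y(d),\qquad\langle\delta_A,y\rangle:=\lim_{d\in A}y(d)$$

define functionals of norm one on $Y$. The distance from a finite sum $\sum c_A1_A$ to $c_0(D)$ is $\max|c_A|$, so $Y/c_0(D)$ is isometric to $c_0(\mathcal A)$. A Banach space is Asplund if a closed subspace and the corresponding quotient are both Asplund (Namioka and Phelps, 1975). Hence $Y$ is Asplund.

Put $M_t:=\operatorname{clco}\{\delta_A\mid A\in\mathcal A,\ \tau_A=t\}$. We claim that

$$\|\mu-\mu'\|\ge1\quad\text{whenever }\mu\in M_t,\ \mu'\in M_{t'},\ t\ne t'.\tag{6.3}$$

It suffices to consider finite convex combinations. Let $y$ be the indicator function of the union of the sets that occur in $\mu$. It differs from the sum of their indicator functions at finitely many nodes, so $y\in Y$. Since $\|y\|=1$, $\langle\mu,y\rangle=1$, and $\langle\mu',y\rangle=0$, the claim follows.

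*Step 2: the problem.* Put $\Gamma(j2^{-k},k):=(0,\delta_{(k,j)})$. Extend $\Gamma(\cdot,k)$ affinely between consecutive nodes, and then extend $\Gamma(t,\cdot)$ affinely between consecutive integers. The map $\Gamma$ is bounded, and it is Lipschitzian on each strip $[0,2]\times[k,k+1]$. The second component of $\Gamma(t,\sigma)$ is a convex combination of four functionals $\delta_d$, possibly repeated. Their nodes belong to $A_t$ and have levels at least $\sigma-1$.

Let $g$ be the integrand associated with $\Gamma$. Take $b=2$, $h=0$, and $C=\{0\}$. Let $Q\ni0$ be any compact convex set of nonnegative elements of $Y$. Feasible arcs have nonnegative values, so (3.4) gives $J[x]\ge0$. Hence $\bar x\equiv0$ is optimal.

*Step 3: the subgradients.* For fixed $t$, the values $\Gamma(t,\sigma)$ converge weak\* to $(0,\delta_{A_t})$ as $\sigma\to\infty$.

Now let $t_n\to t$ and $\sigma_n\to\infty$. The four sequences of nodes occurring in $\Gamma(t_n,\sigma_n)$ have levels tending to infinity and times tending to $t$. Applying (6.2) four times, pass to a subsequence along which each of them stays in a single member of $\mathcal A$ and the four weights converge. These members have limit $t$, so along this subsequence $\Gamma(t_n,\sigma_n)$ converges weak\* to a point of $\{0\}\times M_t$. By Lemma 3,

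$$\partial g(0,t)=\{(0,\delta_{A_t})\},\qquad\partial_+g(0,t)\subset\{0\}\times M_t .\tag{6.4}$$

*Step 4: the contradiction.* Conditions (1.5) and (1.6) allow us to take $\lambda=1$. By (6.4) and Lemma 1, inclusion (1.3) implies

$$\dot q(t-1)\in M_t\quad\text{for a.e. }t\in[0,2].$$

By (6.4) and (F2), inclusion (6.1) implies the same. But every value of $\dot q$ lies in the closed linear span of the range of $q$, which is separable. By (6.3), a separable set meets only countably many of the sets $M_t$. This contradiction proves the first two assertions, and the last one follows from Lemma 2. ■

## 7. Existence of adjoint arcs in spaces of small density

In this last section we bound from below the density of a space in which a separated problem can have an optimal solution without multipliers. The proof also shows one way in which the Asplund property of $X^*$ excludes such examples.

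The *pseudo-intersection number* $\mathfrak p$ is the least cardinality of a family of subsets of $\mathbb N$ with two properties: all finite subfamilies have infinite intersection, and no infinite set is contained, up to finitely many elements, in every member. One has $\aleph_1\le\mathfrak p\le\mathfrak c$, and Martin's axiom implies $\mathfrak p=\mathfrak c$; see Blass (2010). The definition has the following immediate consequence. If a point of a Hausdorff space has a neighborhood base of cardinality less than $\mathfrak p$ and lies in the closure of a countable set, then it is the limit of a sequence from that set.

We need two more facts about an Asplund space $Z$.

**(F3)** If $V\subset Z^*$ is weak\* compact, then $\operatorname{clco}V$ is weak\* compact. This follows from Milman's theorem and the result of Haydon (1976) that, when $Z$ contains no copy of $\ell_1$, every weak\* compact convex subset of $Z^*$ is the norm-closed convex hull of its extreme points.

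**(F4)** A weak\* upper semicontinuous map from a metric space to the nonempty weak\* compact subsets of $Z^*$ has a selection that is a pointwise norm limit of a sequence of norm continuous maps (Jayne and Rogers, 1985).

**Theorem 4 (existence of multipliers for separated problems).** *Let $X$ be Asplund. Suppose that either the density of $X$ is less than $\mathfrak p$, or $X^*$ is Asplund. Then every optimal solution of a separated problem in $X$ has a multiplier.*

*Proof.* Let $\bar x$ be optimal. Let $X_0$ be the closed linear span of $Q\cup C$, put $Z_0:=X_0\times X_0$, and let $R\colon Z^*\to Z_0^*$ be the restriction map. Both $Z_0$ and $Z_0^*$ are separable. There is a compact set $\Pi\subset Z_0\times[0,b]$ such that $(z(t),t)\in\Pi$ a.e. for every feasible arc. Let $L$ be a Lipschitz constant of $g$ on the $2$-neighborhood of $\Pi$.

*Step 1: a countable supply of subgradients.* Fix countable dense sets $\Pi'\subset\Pi$ and $Z'\subset Z_0$. For each $(\pi,e,n,\alpha)\in\Pi'\times Z'\times\mathbb N\times\mathbb Q$, choose a triple $(z',t',z^*)$, if one exists, such that

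$$z^*\in\widehat\partial g(z',t'),\qquad\operatorname{dist}((z',t'),\pi)<1/n,\qquad\langle z^*,e\rangle>\alpha .$$

Let $G$ be the countable set of chosen triples, and let $\overline G$ be its closure in $Z\times[0,b]\times(L\mathbb B^*,w^*)$. For $(z,t)\in\Pi$, put

$$V(z,t):=\{z^*\mid(z,t,z^*)\in\overline G\},\qquad m(z,t;e):=\sup_{z^*\in V(z,t)}\langle z^*,e\rangle .$$

We claim that $V(z,t)$ is nonempty and that

$$\limsup_{r\downarrow0}\frac{g(z+re,t)-g(z,t)}{r}\le m(z,t;e),\qquad e\in Z_0.\tag{7.1}$$

Take $e\in Z'$ and a rational $\alpha$ smaller than the left-hand side. By (F2), there are Fréchet subgradients $z^*$ with $\langle z^*,e\rangle>\alpha$ at points arbitrarily close to $(z,t)$. Hence, for each $n$, the set $G$ contains such a subgradient at a point within $2/n$ of $(z,t)$. Any weak\* cluster point of these subgradients belongs to $V(z,t)$, so $m(z,t;e)\ge\alpha$. Both sides of (7.1) are Lipschitzian in $e$, and the claim follows.

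The graph of $V$ is compact, so $m(\cdot,\cdot\,;e)$ is upper semicontinuous for each $e\in Z$. By (F3),

$$\operatorname{clco}V(z,t)=\{z^*\mid\langle z^*,e\rangle\le m(z,t;e)\ \text{ for all }e\in Z\}.$$

Therefore $\operatorname{clco}V$ has closed graph in $\Pi\times(L\mathbb B^*,w^*)$.

*Step 2: passage to sequences.* We show that

$$V(z,t)\subset\partial_+g(z,t).\tag{7.2}$$

It suffices to prove that every point of $\overline G$ is the limit of a sequence from $G$. If the density of $X$ is less than $\mathfrak p$, this holds because every point of $\overline G$ has a neighborhood base of cardinality less than $\mathfrak p$.

Suppose instead that $X^*$ is Asplund. Let $G^*$ be the set of third components of the triples in $G$, and let $E$ be its closed linear span. Then $E^*$ is separable. Hence there are $z_j\in Z$ such that every $z\in Z$ can be approximated by them uniformly on $G^*$, and thus on the weak\* closure of $G^*$. The $z_j$ separate the points of this compact closure, which is therefore metrizable. So $\overline G$ is metrizable, and (7.2) follows.

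*Step 3: linearization.* Define a continuous sublinear functional on $L^1([0,b];Z_0)$ and a convex functional on the feasible arcs by

$$\Sigma(e):=\int_0^b m(\bar z(t),t;e(t))\,dt,\qquad I[x]:=\int_0^b h(\dot x(t),t)\,dt .$$

The feasible arcs form a convex set. Compare $\bar x$ with $\bar x+r(x-\bar x)$ and let $r\downarrow0$. By (7.1) and Fatou's lemma,

$$\Sigma(z-\bar z)+I[x]-I[\bar x]\ge0\quad\text{for all feasible }x.$$

Apply the Mazur-Orlicz form of the Hahn-Banach theorem to the sublinear functional $(e,\alpha)\mapsto\Sigma(e)+\alpha$ and the convex set

$$\{(z-\bar z,\alpha)\mid x\text{ feasible},\ \alpha\ge I[x]-I[\bar x]\}.$$

It gives a linear minorant of $\Sigma$ that satisfies the same inequality. Since $Z_0^*$ is separable, this minorant is represented by some $\xi_0\in L^\infty([0,b];Z_0^*)$. Thus

$$\int_0^b\langle\xi_0,z-\bar z\rangle\,dt+I[x]-I[\bar x]\ge0\quad\text{for all feasible }x.\tag{7.3}$$

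Test the minorant on products of indicator functions with elements of $Z'$. This shows that, for a.e. $t$, we have $\langle\xi_0(t),e\rangle\le m(\bar z(t),t;e)$ for all $e\in Z_0$. By separation, $\xi_0(t)\in R\operatorname{clco}V(\bar z(t),t)$ a.e.

*Step 4: a measurable extension.* Consider the map

$$(z,t,\eta)\mapsto\{z^*\in\operatorname{clco}V(z,t)\mid Rz^*=\eta\}$$

on the subset of the separable metric space $\Pi\times Z_0^*$ where it is nonempty. It has closed graph and values in $L\mathbb B^*$, so it is weak\* upper semicontinuous with weak\* compact values. Compose the selection given by (F4) with $t\mapsto(\bar z(t),t,\xi_0(t))$. We obtain a bounded measurable function $\xi$ with $R\xi=\xi_0$. By (7.2), it satisfies (2.2).

By (2.1) and (7.3), the arc $\bar x$ minimizes

$$\int_0^b[h(\dot x,t)-\langle\psi_\xi,\dot x\rangle]\,dt+\int_{-1}^0\langle\dot q_\xi,x\rangle\,dt$$

over the feasible arcs. The velocity and the initial function can be chosen independently, as arbitrary measurable functions with values in $Q$ and $C$. Changing them on measurable sets to points of countable dense subsets of $Q$ and $C$ yields (2.3) and (2.4). Lemma 1 completes the proof. ■

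**Corollary 2 (independence at density $\aleph_1$).** *If ZFC is consistent, then the following statement is independent of it: in every Asplund space of density $\aleph_1$, every optimal solution of a separated problem has a multiplier.*

*Proof.* Under the continuum hypothesis the statement is false by Theorem 3. Under Martin's axiom and the negation of the continuum hypothesis, $\mathfrak p>\aleph_1$, and the statement is true by Theorem 4. Both sets of axioms are consistent relative to ZFC. ■

Theorems 3 and 4 show that the least density of an Asplund space in which existence fails for separated problems lies between $\mathfrak p$ and $\mathfrak c$. We have not determined its value when $\mathfrak p<\mathfrak c$.
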